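# The Exact Fairness-Accuracy Tradeoff for Estimating Graphs from Graph-Stationary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a graph can be estimated from $M$ stationary graph signals when the estimate must satisfy a group or individual fairness constraint. Navarro et al. (2025) bounded this error from both sides, but we show that their upper bound always exceeds the error of a graph chosen without data. We replace it with a finite-sample bound whose leading term is the distance $\Delta$ from the target to the set of fair graphs, which no fair estimator can beat. We then identify the next term exactly. For a fixed number of nodes and almost every identifiable target, the optimal expected $\ell_1$ error is $\Delta+\kappa/\sqrt M+o(1/\sqrt M)$ for an explicit constant $\kappa$. An estimator that knows neither the edges nor the filter attains this error, and a local minimax lower bound matches it. The constant $\kappa$ never exceeds its value without the fairness constraint, so *bias does not increase the sampling cost, and it can remove that cost entirely*.

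## 1 Introduction

Graphs inferred from data inherit any tendency of nodes to connect within their own demographic group. One remedy is to require that the estimated graph balance its edges across groups. If the true graph is unbalanced, this requirement costs accuracy, and it matters how much of the cost is unavoidable.

Navarro et al. (2025) studied this question for graph-stationary signals, whose covariance is an unknown polynomial of the graph. Their main results, Theorems 2 and 3, bound the $\ell_1$ error of a convex program called FairSpecTemp. For a biased target, their upper bound gains a bias term and its sampling term also grows. The upper and lower bounds differ by polynomial factors in the number of nodes, and the gap does not close with more data.

We close this gap. Our contributions are the following.

1. We bound the unavoidable error $\Delta$ in terms of the bias of the target (Theorem 1). The lower bounds have optimal constants. For group fairness, we improve the earlier lower bound by the factor $2(N_{\min}-1)$, where $N_{\min}$ is the smallest group size.
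2. We give a fair estimator whose error is $\Delta$ plus a sampling term, for any numbers of nodes and signals (Theorem 2). This needs no assumption on the data beyond those of the earlier theorems.
3. We find the optimal sampling term, including its constant, over all fair estimators (Theorem 3). This is our main result. It shows that projecting even an efficient estimate onto the fair graphs can be suboptimal by an arbitrarily large factor.

### 1.1 Related Work

#### 1.1.1 Graph Estimation

Segarra et al. (2017) introduced spectral templates for stationary signals, and Navarro et al. (2022) proved the error bound on which the analysis of FairSpecTemp rests. Liu et al. (2023) observed that such programs can be infeasible and gave a convergent alternative. De Castro et al. (2017) established identifiability conditions, consistent $\ell_0$ support selection, and a central limit theorem for unweighted commutator least squares. Our refitting step is an optimally weighted version of theirs. None of these works imposes fairness.

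#### 1.1.2 Estimating Fair Graphs

The closest work is Navarro et al. (2025), whose model and metrics we adopt. For Gaussian graphical models, Navarro et al. (2024) give an upper bound with an additive bias term. Minimax theory under demographic parity exists for regression (Chzhen and Schreuder, 2022) and classification (Zeng et al., 2024). We know of no matching bounds for fair graph estimation.

#### 1.1.3 Statistical Tools

Projection onto a constraint set is a standard device. We also use restricted singular values (Chandrasekaran et al., 2012), optimally weighted moments (Hansen, 1982), the check loss (Koenker and Bassett, 1978), and the Hájek–Le Cam method for lower bounds (van der Vaart, 1998). Takagi (1994) showed that an asymmetric loss calls for a shifted efficient estimator. Hirano and Porter (2009) and Sunada and Izumi (2026) study the local asymptotic regret of treatment rules, and the latter compare plug-in and Bayes rules under constraints. Our new step is to show that a violated fairness constraint turns the symmetric $\ell_1$ error into a check loss, with levels set by a dual solution.

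## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be the space of symmetric $N\times N$ matrices with zero diagonal, with $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Its subspace of matrices supported on a set $\mathcal E$ is $\mathcal H_{\mathcal E}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, inequalities, and the positive part $(\cdot)_+$ are entrywise. Sums over entries run over ordered pairs $i\ne j$. We write $[A,B]=AB-BA$, and $d_{\min}(S)$ is the smallest entry of $S\mathbf 1$. Throughout, $\xi$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. Minimizers are selected measurably.

### 2.2 Graph Signals and Bias Metrics

The valid adjacency matrices form the set $\mathcal S=\{S\in\mathcal H: S\ge0,\ S\mathbf 1\ge\mathbf 1\}$. The target $S^*\in\mathcal S$ has support $\mathcal E$ and at most $k^2$ undirected edges. We observe independent signals $x_1,\dots,x_M\sim\mathcal N(0,C^*)$, where $C^*=H(S^*)^2$ for an unknown polynomial $H$. Thus $[C^*,S^*]=0$. The sample covariance is $\hat C=M^{-1}\sum_m x_mx_m^\top$.

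The nodes are split into $G\ge2$ groups with indicator vectors $z_g$ and sizes $2\le N_{\min}\le N_g\le N_{\max}$. A *block* is the set of pairs $(i,j)$, $i\ne j$, that join two given groups $g$ and $h$, possibly equal. Let $\mu_{gh}$ be the average of $S$ over this block, and let $r_{ig}=[Sz_g]_i/N_g$. The group and node bias metrics are

$$
R_{\rm G}(S)=\frac1{G^2-G}\sum_{g\ne h}(\mu_{gg}-\mu_{gh})^2,\qquad
R_{\rm N}(S)=\frac1{GN}\sum_{g,i}\Big(r_{ig}-\frac1{G-1}\sum_{h\ne g}r_{ih}\Big)^2 .
$$

Fix $R\in\{R_{\rm G},R_{\rm N}\}$ and $\tau\ge0$. The set of *fair graphs* is

$$\mathcal F=\{S\in\mathcal S: R(S)\le\tau^2\},$$

and a *fair estimator* is one with values in $\mathcal F$. Since $\sqrt R$ is a seminorm, $\mathcal F$ is closed and convex.

The set $\mathcal F$ contains a graph $S^0$ with zero bias and all degrees equal to one. For $R_{\rm G}$, give every pair the weight $1/(N-1)$. For $R_{\rm N}$, use $1/N$ across groups and $N_g/(N(N_g-1))$ within group $g$.

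### 2.3 Existing Guarantees

FairSpecTemp is the program

$$\hat S_{\rm C}\in\arg\min\{\|S\|_1: S\in\mathcal F,\ \|[\hat C,S]\|_F\le\epsilon\}.\tag{1}$$

Define the event $\mathcal A=\{\|[\hat C,S^*]\|_F\le\epsilon\}$ and the number $\sigma_{\min}=\min_{0\ne D\in\mathcal H}\sqrt2\,\|[\hat C,D]\|_F/\|D\|_F$. Navarro et al. (2025) take $S^*$ to be a sparsest element of $\mathcal S$ commuting with $C^*$. They assume $\sigma_{\min}>0$ and choose $\epsilon$ so that $\mathcal A$ has high probability. On $\mathcal A$, their bounds read

$$
\alpha'\big(\sqrt{R(S^*)}-\tau\big)_+\le\|\hat S_{\rm C}-S^*\|_1\le\phi_1\epsilon+\mathbb 1\{R(S^*)>\tau^2\}\big(\phi'\epsilon+\phi''\sqrt{R(S^*)}\big),\tag{2}
$$

where $\phi_1=4k(2+k)/\sigma_{\min}$ and the other constants are as follows.

| | $\alpha'$ | $\phi'$ | $\phi''$ |
|---|---|---|---|
| $R_{\rm G}$ | $\frac12N_{\min}\sqrt G$ | $4(1+k)\sum_gN_g^2/(\sigma_{\min}N_{\min})$ | $2(1+k)G\sum_gN_g^2$ |
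| $R_{\rm N}$ | $\frac12N_{\min}\sqrt{GN}$ | $2(1+k)N_{\max}^2\sqrt G/(\sigma_{\min}N_{\min})$ | $(1+k)N_{\max}^2G^{3/2}$ |

A sharp result requires changing both the analysis and the estimator.

**Proposition 1.**

*(i) On $\mathcal A$, we have $\phi_1\epsilon\ge2(2+k)\|S^*\|_1$ and $\phi'\epsilon\ge2\|S^*\|_1$. In contrast, $\|S^0-S^*\|_1\le2\|S^*\|_1$.*

*(ii) Suppose that $d_{\min}(S^*)=1$, that $R(S^*)>\tau^2$, and that every nonnegative matrix in $\mathcal H$ commuting with $C^*$ is a multiple of $S^*$. Then there is $\delta>0$ such that (1) is infeasible whenever $\epsilon+2\|\hat C-C^*\|_{\rm op}<\delta$.*

The proof is in Appendix B. Part (i) holds because $S^*$ nearly commutes with $\hat C$, so $\sigma_{\min}$ shrinks as fast as $\epsilon$.

## 3 Measuring the Price of Fairness

For $X\in\mathcal H$, define the *price of fairness*

$$\Delta(X)=\min_{A\in\mathcal F}\|A-X\|_1 .$$

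This function is convex and 1-Lipschitz in $\|\cdot\|_1$. Every fair estimator, including (1), has error at least $\Delta(S^*)$.

**Theorem 1.** *For every $S^*\in\mathcal S$,*

$$\alpha\big(\sqrt{R(S^*)}-\tau\big)_+\le\Delta(S^*)\le\beta\big(\sqrt{R(S^*)}-\tau\big)_+,$$

*where*

$$
\begin{aligned}
&\alpha=N_{\min}(N_{\min}-1)\sqrt G, &&\beta=2GN^2 &&\text{for }R=R_{\rm G},\\
&\alpha=N_{\min}\sqrt{2(G-1)N}, &&\beta=3N^2\sqrt{2GN/N_{\min}} &&\text{for }R=R_{\rm N}.
\end{aligned}
$$

*For all group sizes, all $\tau$, and every value of the bias, some $S^*\in\mathcal S$ attains the lower bound.*

Appendix C contains the proof. The ratio $\alpha/\alpha'$ equals $2(N_{\min}-1)$ for $R_{\rm G}$ and is at least $2$ for $R_{\rm N}$.

Consider a bounded number of groups of comparable sizes. For $R_{\rm G}$, both $\alpha$ and $\beta$ have order $N^2$, whereas $\alpha'$ and $\phi''$ have orders $N$ and $kN^2$. For $R_{\rm N}$, the orders are $N^{3/2}$ and $N^2$, and both are attained (see Section 5.2).

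## 4 Fair Network Topology Inference

### 4.1 FairProj via Convex Optimization

We first estimate the graph and then impose fairness. For $X,\eta\in\mathcal H$ with $\eta\ge0$, define the *smoothed projection*

$$\Pi(X,\eta)\in\arg\min_{A\in\mathcal F}\ \sum_{i\ne j}\mathbb E_\xi\,|A_{ij}-X_{ij}+\eta_{ij}\xi| .\tag{3}$$

This convex program is the Bayes rule when the weight of $(i,j)$ is believed to be $\mathcal N(X_{ij},\eta_{ij}^2)$. We call the resulting method *FairProj*. Its first variant applies (3), without smoothing, to the usual spectral-template estimate:

$$\tilde S\in\arg\min\{\|S\|_1: S\in\mathcal S,\ \|[\hat C,S]\|_F\le\epsilon\},\qquad \hat S_1=\Pi(\tilde S,0).\tag{4}$$

On $\mathcal A$, this program is feasible however biased the target is.

### 4.2 FairProj Performance Guarantees

We replace $\sigma_{\min}$ by a singular value restricted to the directions in which (4) can err:

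$$\gamma(C)=\inf\Big\{\frac{\sqrt2\,\|[C,S-S^*]\|_F}{\|S-S^*\|_F}: S\in\mathcal S\setminus\{S^*\},\ \|S\|_1\le\|S^*\|_1\Big\}.$$

Let $\omega$ be the largest diagonal entry of $C^*$ and $S^*C^*S^*$.

**Theorem 2.** *For either metric and every $\tau\ge0$, the following hold.*

*(i) On $\mathcal A$, if $\gamma(\hat C)>0$, then*

$$\Delta(S^*)\le\|\hat S_1-S^*\|_1\le\Delta(S^*)+\frac{16k\epsilon}{\gamma(\hat C)} .\tag{5}$$

*(ii) If $p\le M$ is a positive even integer and $\epsilon\ge2eN\omega\sqrt{p/M}$, then $\mathbb P(\mathcal A)\ge1-e^{-p}$.*

*(iii) We have $\gamma(\hat C)\ge\max\{\sigma_{\min},\ \gamma(C^*)-2\sqrt2\|\hat C-C^*\|_{\rm op}\}$. Moreover, $\gamma(C^*)>0$ if and only if $S^*$ is the unique solution of*

$$\min\{\|S\|_1: S\in\mathcal S,\ [C^*,S]=0\}.\tag{6}$$

The proof is in Appendix D. Taking $p\asymp\log N$ gives the choice of $\epsilon$ used for (2). The sampling term in (5) is at most $\frac4{2+k}\phi_1\epsilon$. The term $\Delta(S^*)$ vanishes for fair targets and is at most $\phi'\epsilon$ otherwise, by Proposition 1. Hence (5) is never weaker than (2) once $k\ge2$.

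Unlike (2), the two sides of (5) meet as $M\to\infty$ whenever the noiseless program (6) recovers the target. For a fair target, the same proof bounds the error of FairSpecTemp itself by $8k\epsilon/\gamma(\hat C)$.

### 4.3 FairProj via Smoothed Projection

To find the exact sampling cost, we fix $N$ and let $M\to\infty$.

**Assumption 1.**

- **(A1)** $C^*$ is positive definite.
- **(A2)** Either (a) $d_{\min}(S^*)=1$, attained at a single unknown node $i_0$, or (b) $\|S^*\|_1$ is known and $d_{\min}(S^*)>1$.
- **(A3)** Either (a) a multiple of $S^*$ is the unique solution of (6), and the only matrices in $\mathcal H_{\mathcal E}$ commuting with $C^*$ are multiples of $S^*$, or (b) every nonnegative matrix in $\mathcal H$ that commutes with $C^*$ and has no more edges than $S^*$ is a multiple of $S^*$.

A convention such as (A2) is needed because the data do not determine the scale of $S^*$. Condition (A3a) says that the convex relaxation identifies the target, while (A3b) says that the sparsest graph is unique. Both hold if the multiples of $S^*$ are the only matrices in $\mathcal H$ commuting with $C^*$. When $H^2$ is injective on the spectrum, this is true with high probability for almost all weights on an Erdős–Rényi support of density at least $(1+\varepsilon)\log N/N$ (De Castro et al., 2017, Theorem 5).

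Let $\nu(S)=[S\mathbf 1]_{i_0}$ under (A2a), and let $\nu(S)=\mathbf 1^\top S\mathbf 1/\|S^*\|_1$ under (A2b). Let $\Omega_{S,C}$ be the self-adjoint operator on skew-symmetric matrices defined by

$$\langle K,\Omega_{S,C}K\rangle=2\operatorname{tr}\big(([K,S]C)^2\big).$$

Since $\langle K,[xx^\top,S]\rangle=x^\top[K,S]x$, this is the covariance operator of $[xx^\top,S]$ for $x\sim\mathcal N(0,C)$. The second variant of FairProj has three steps.

1. **Pilot.** Under (A3a), compute $\tilde S$ in (4) with $\epsilon=M^{-1/3}$. Under (A3b), take a nonnegative $S\in\mathcal H$ with fewest edges subject to $\|S\|_1=1$ and $\|[\hat C,S]\|_F\le M^{-1/3}$. Define $\hat\nu$ as $\nu$, with $i_0$ replaced by a node of smallest pilot degree. Rescale the pilot to $\bar S$ with $\hat\nu(\bar S)=1$, and set $\hat{\mathcal E}=\{(i,j):\bar S_{ij}>M^{-1/4}\}$.

2. **Refit.** Set the eigenvalues of $\Omega_{\bar S,\hat C}$ below $M^{-1/4}$ to zero, and let $\hat W$ be the pseudoinverse of the result. With $\hat J(S)=\langle[\hat C,S],\hat W[\hat C,S]\rangle$, compute
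$$
\begin{aligned}
\check S&=\arg\min\{\hat J(S): S\in\mathcal H_{\hat{\mathcal E}},\ \hat\nu(S)=1\},\\
\hat s_{ij}&=\max\{D_{ij}: D\in\mathcal H_{\hat{\mathcal E}},\ \hat\nu(D)=0,\ \hat J(D)\le1\}.
\end{aligned}
$$
If any quantity so far is undefined, or if $\|\check S\|_1+\|\hat s\|_1>M$, set $\check S=\hat s=0$.

3. **Project.** Return $\hat S_2=\Pi(\check S,\hat s/\sqrt M)$.

The output is always fair. Under (A3a), it requires only two convex programs and linear algebra. Under (A3b), the pilot searches over supports.

### 4.4 The Exact Tradeoff

Write $S^*=\sum_a\lambda_aP_a$ with distinct eigenvalues $\lambda_a$ and spectral projectors $P_a$, so that $C^*=\sum_ac_aP_a$. On the space $\mathcal T=\{D\in\mathcal H_{\mathcal E}:\nu(D)=0\}$, define

$$J(D)=\frac12\sum_{a\ne b}\frac{(c_a-c_b)^2}{c_ac_b(\lambda_a-\lambda_b)^2}\|P_aDP_b\|_F^2,\qquad s_{ij}=\max\{D_{ij}:D\in\mathcal T,\ J(D)\le1\}.$$

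The form $J$ is the Fisher information for the weights when the filter is unknown, and $s_{ij}/\sqrt M$ is the corresponding standard error of weight $(i,j)$.

Fairness enters through the dual solutions of the projection problem,

$$\mathcal U=\{U\in\mathcal H:\|U\|_\infty\le1,\ \langle U,S^*-A\rangle\ge\Delta(S^*)\text{ for all }A\in\mathcal F\}.$$

For $|u|<1$, put $q(u)=\Phi^{-1}(\frac{1-u}2)$ and $\psi(u)=2\varphi(q(u))$, and set $\psi(\pm1)=0$. Our constant is

$$\kappa=\max_{U\in\mathcal U}\ \sum_{i\ne j}s_{ij}\,\psi(U_{ij}).\tag{7}$$

We call the target *regular* if $D\mapsto\Delta(S^*+D)$, restricted to $\mathcal T$, is differentiable at $0$. Finite convex functions are differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5). Hence, for each support and normalization, almost all edge weights are regular.

Finally, let $\mathcal L_M(r)$ be the set of pairs $(S,C)$ such that $S\in S^*+\mathcal T$, the matrix $C$ is the square of a polynomial in $S$, and $\|S-S^*\|_F+\|C-C^*\|_F\le r/\sqrt M$.

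**Theorem 3.** *Let Assumption 1 hold and let the target be regular. For either metric and every $\tau\ge0$, the following hold.*

*(i) For each $r\ge0$, uniformly over $(S,C)\in\mathcal L_M(r)$,*

$$\mathbb E_C\|\hat S_2-S\|_1=\Delta(S)+\frac{\kappa+o(1)}{\sqrt M}.$$

*(ii) Every sequence of fair estimators $\hat S$ satisfies*

$$\lim_{r\to\infty}\liminf_{M\to\infty}\sup_{(S,C)\in\mathcal L_M(r)}\sqrt M\,\big(\mathbb E_C\|\hat S-S\|_1-\Delta(S)\big)\ge\kappa .$$

We prove Theorem 3 in Appendix E. The lower bound applies even to estimators that are told the edge set. The next result compares $\kappa$ with $\kappa_0=\sqrt{2/\pi}\sum_{i\ne j}s_{ij}$ and is proved in Appendix F.

**Proposition 2.** *Under Assumption 1, $\kappa\le\kappa_0$. If $R(S^*)<\tau^2$, the target is regular and $\kappa=\kappa_0$. If $R(S^*)>\tau^2$ and (A2b) holds, then $\kappa<\kappa_0$.*

Thus the effect of bias on the sampling term is opposite to the one in (2). To see why, suppose that fairness forces us to lower some weights. Underestimating one of them is then harmless, because that weight had to be removed anyway. The entry $U_{ij}$ measures this asymmetry, and (3) exploits it by shifting each weight to the appropriate quantile.

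**Remark 1.** Theorem 3 is asymptotic in $M$ for fixed $N$, and it is not uniform over edges whose weights vanish with $M$. We do not determine the exact constant at irregular targets, which typically include exactly fair targets when $\tau=0$. There, Lemmas 2(b) and 3 still give $\mathbb E\|\hat S_2-S^*\|_1\le\Delta(S^*)+(3\kappa_0+o(1))/\sqrt M$.

## 5 Evaluating the Tradeoff

We compute $\kappa$ in two settings. The proofs are in Appendix G.

### 5.1 Group Fairness

Let block $b$ contain $w_b$ ordered pairs, and let $\mu_b$ be the average of $S^*$ over it. Given a block $b_0$, let $w_+$ and $w_-$ be the total sizes of the blocks with larger and smaller averages, and put $u_0=(w_--w_+)/w_{b_0}$. The condition $|u_0|<1$ makes $\mu_{b_0}$ a weighted median of the block averages.

**Corollary 1.** *Let $R=R_{\rm G}$ and $\tau=0$, and let Assumption 1 hold. Suppose that $|u_0|<1$, that no other block has average $\mu_{b_0}$, and that $\mu_{b_0}d_{\min}(S^*)>\max_b\mu_b$. Then the target is regular, and*

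$$\Delta(S^*)=\sum_bw_b|\mu_b-\mu_{b_0}|,\qquad\kappa=\psi(u_0)\sum_{(i,j)\in b_0}s_{ij}.$$

*The unsmoothed projection of the same estimate $\check S$ satisfies*

$$\liminf_{M\to\infty}\sqrt M\big(\mathbb E\|\Pi(\check S,0)-S^*\|_1-\Delta(S^*)\big)\ge\psi(0)\sum_{(i,j)\in b_0}s_{ij}.$$

Only one of the $G(G+1)/2$ blocks contributes any sampling cost. For two equal groups that are both denser within than across, $|u_0|=1-2/N$ and $\psi(u_0)\sim2\sqrt{2\log N}/N$. Smoothing then reduces the sampling term by a factor of order at least $N/\sqrt{\log N}$.

### 5.2 Individual Fairness

Take two groups of size $n=N/2$. Let $U^\pm\in\mathcal H$ equal $1$ within groups and $-1$ across them. For a nonnegative $X\in\mathcal H$, let $d_i^{\rm in}$ and $d_i^{\rm out}$ be the total weights from node $i$ to its own group and to the other group. Let $W_g$ be the sum of $d_i^{\rm in}$ over group $g$. We call $X$ *homophilous* if $W_1,W_2>0$ and, for each group $g$ and each node $i$ in it,

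$$\frac{\min(W_1,W_2)}{W_g}\,d_i^{\rm in}>\max\Big\{d_i^{\rm out}+n\tau,\ \frac{1+n\tau}2\Big\}.$$

**Corollary 2.** *Let $R=R_{\rm N}$ and let $S^*$ be homophilous. Then $\Delta(S^*)=\langle U^\pm,S^*\rangle-Nn\tau$. Under Assumption 1, the target is regular and $\kappa=0$.*

*Moreover, there is $t_0>0$, depending only on $S^*$, the groups and $\tau$, with the following property. On $\mathcal A$, whenever $2\epsilon/\gamma(\hat C)\le t\le t_0$,*

$$\big\|\Pi\big((\tilde S-tU^\pm)_+,0\big)-S^*\big\|_1=\Delta(S^*).$$

If $\gamma(C^*)>0$, the choices $\epsilon=M^{-1/3}$ and $t=M^{-1/4}$ meet these conditions with probability tending to one. Finitely many noisy signals then yield a fair graph that is *exactly* as accurate as the best one computed from $S^*$ itself.

For two disjoint $d$-regular graphs with $d>\max(1,n\tau)$, the corollary gives $\Delta=\frac12N^2(\sqrt{R_{\rm N}}-\tau)$. This matches the order of $\beta$ in Theorem 1.

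## 6 Conclusion

The optimal error in fair graph estimation from stationary signals is the distance to the fair set plus a sampling term. We bounded that term for all sample sizes and found its exact asymptotic constant for almost every identifiable target. The exact constant remains open for irregular targets and for graphs that grow with $M$. We have also not treated Laplacian shift operators.

## Appendix A. Auxiliary Results

For $|u|\le1$, the check loss is $\ell_u(y)=|y|+uy$. It is subadditive and satisfies $0\le\ell_u(y)\le2|y|$.

**Lemma 1.** *The function $\psi$ is continuous, even and strictly concave, with maximum $\psi(0)=\sqrt{2/\pi}$. Furthermore:*

*(a) For $\eta\ge0$, $\inf_y\mathbb E\,\ell_u(y+\eta\xi)=\eta\psi(u)$. For $\eta>0$, the infimum is attained exactly when $|u|<1$ and $y=\eta q(u)$.*

*(b) The function $\chi(u,z)=\ell_u(q(u)+z)$, with $\chi(\pm1,z)=0$, is continuous on $[-1,1]\times\mathbb R$. It satisfies $\mathbb E\chi(u,\xi)=\psi(u)$ and $\chi(u,0)\le\psi(0)$.*

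*Proof.* Continuity and evenness are immediate, and $\psi'=q$ is strictly decreasing.

Part (a) is trivial for $\eta=0$, so by scaling take $\eta=1$. Then $\mathbb E\,\ell_u(y+\xi)=y(2\Phi(y)-1+u)+2\varphi(y)$, whose derivative is $2\Phi(y)-1+u$. For $|u|<1$, the unique minimizer is $q(u)$, with value $\psi(u)$. For $|u|=1$, the function is positive with infimum $0$.

For (b), write $q=q(u)$ and note that $1-|u|=2\Phi(-|q|)$ and $uq\le0$. For bounded $z$ and $|u|$ near $1$, we get $\chi(u,z)=2\Phi(-|q|)|q+z|$, which tends to $0$ as $|u|\to1$. Also $\chi(u,0)=2|q|\Phi(-|q|)\le2\varphi(q)\le\psi(0)$. The formula for the mean follows from (a). ∎

**Lemma 2.** *Let $\hat A=\Pi(X,\eta)$. There is $\hat U\in\mathcal H$ with $\|\hat U\|_\infty\le1$ and the following properties.*

*(a) We have $\langle\hat U,A-\hat A\rangle\le0$ for all $A\in\mathcal F$, and $\hat A_{ij}-X_{ij}$ minimizes $y\mapsto\mathbb E\,\ell_{\hat U_{ij}}(y+\eta_{ij}\xi)$.*

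*(b) For every $S\in\mathcal H$,*
$$\|\hat A-S\|_1-\Delta(S)\le\sum_{i\ne j}\ell_{\hat U_{ij}}(\hat A_{ij}-S_{ij}),$$
*and the $(i,j)$ term is at most $2|X_{ij}-S_{ij}|+\psi(0)\eta_{ij}$.*

*(c) For every $U\in\mathcal U$,*
$$0\le\Delta(S^*)-\langle\hat U,S^*-\hat A\rangle\le\langle\hat U-U,X-S^*\rangle+\sum_{i\ne j}\eta_{ij}\big(\psi(\hat U_{ij})-\psi(U_{ij})\big).$$

*Proof.* The objective in (3) is finite, convex and coercive. So a minimizer exists, and the objective has a subgradient $-\hat U$ there with $\hat U$ in the normal cone of $\mathcal F$. The objective is a sum of 1-Lipschitz functions of single entries, which gives $\|\hat U\|_\infty\le1$ and (a).

For $A\in\mathcal F$, part (a) gives $\|S-A\|_1\ge\langle\hat U,S-A\rangle\ge\langle\hat U,S-\hat A\rangle$. Hence $\Delta(S)\ge\langle\hat U,S-\hat A\rangle$. This proves the display in (b) and the first inequality in (c). The bound on each term follows from subadditivity, since $\ell_{\hat U_{ij}}(\hat A_{ij}-X_{ij})\le\psi(0)\eta_{ij}$ by Lemma 1.

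By Lemma 1(a), the objective at $\hat A$ is at least $\langle U,X-\hat A\rangle+\sum\eta_{ij}\psi(U_{ij})$ for any $\|U\|_\infty\le1$, with equality for $U=\hat U$. For $U\in\mathcal U$, we also have $\langle U,X-\hat A\rangle\ge\Delta(S^*)+\langle U,X-S^*\rangle$. Rearranging gives (c). ∎

The set $\mathcal U$ is compact and convex. It is nonempty by Lemma 2(a) with $X=S^*$ and $\eta=0$. Each $U\in\mathcal U$ satisfies $\|X-A\|_1\ge\langle U,X-S^*\rangle+\Delta(S^*)$ for all $X\in\mathcal H$ and $A\in\mathcal F$, so $U$ is a subgradient of $\Delta$ at $S^*$. At a regular target, it follows that

$$\Delta(S^*+D)=\Delta(S^*)+\langle U,D\rangle+o(\|D\|_F)\qquad(D\in\mathcal T,\ U\in\mathcal U).\tag{8}$$

In particular, all elements of $\mathcal U$ then define the same functional on $\mathcal T$.

**Lemma 3.** *Under Assumption 1, $J$ is positive definite on $\mathcal T$. Let the signals have covariance $C_M$, where $(S_M,C_M)\in\mathcal L_M(r)$, and put $Y_M=\sqrt M(\check S-S_M)$. Then:*

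*(a) $Y_M\in\mathcal T$ with probability tending to one, and $\hat s\to s$ in probability.*

*(b) $[Y_M]_{ij}$ converges in law to $s_{ij}\xi$.*

*(c) $\|Y_M\|_1+\|\hat s\|_1$ is bounded in $L^2$.*

*Proof.* Since $P_a[C^*,D]P_b=(c_a-c_b)P_aDP_b$, the equality $J(D)=0$ implies $[C^*,D]=0$. Then $D$ is a multiple of $S^*$. This is immediate under (A3a), and under (A3b) it follows by considering $S^*+tD$ for small $t$. As $\nu(D)=0$, we get $D=0$. We also write $J$ for the associated positive definite operator on $\mathcal T$.

Let $E_M=\sqrt M(\hat C-C_M)$, and write each signal as $C_M^{1/2}$ times a standard normal vector. This shows that $E_M$ has bounded moments of all orders. It also shows that $E_M$ converges in law to a centered Gaussian matrix with the covariance of $xx^\top$, $x\sim\mathcal N(0,C^*)$. By Markov's inequality, the event $\mathcal B_M=\{\|\hat C-C_M\|_F\le M^{-2/5}\}$ fails with probability $O(M^{-4})$. The next two steps hold uniformly on $\mathcal B_M$ for large $M$.

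*The pilot.* We use the bound of Hoffman (1952): for a fixed solvable system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times its largest constraint violation.

Under (A3a), the solution of (6) is $S'=S^*/d_{\min}(S^*)$. The matrix $S_M/d_{\min}(S_M)$ is feasible for the pilot, since its commutator with $\hat C$ is $O(M^{-2/5})$. Hence $\|\tilde S\|_1\le\|S'\|_1+O(M^{-1/2})$, and therefore $[C^*,\tilde S]=O(M^{-1/3})$. The system
$$S\in\mathcal S,\qquad[C^*,S]=0,\qquad\mathbf 1^\top S\mathbf 1\le\|S'\|_1$$
has the single solution $S'$. So $\tilde S=S'+O(M^{-1/3})$.

Under (A3b), $S_M/\|S_M\|_1$ is feasible, so the pilot has no more edges than $S^*$. For each of the finitely many such supports $\mathcal E'$, the system $S\in\mathcal H_{\mathcal E'}$, $S\ge0$, $[C^*,S]=0$ is solved only by nonnegative multiples of $S^*$. The pilot violates one of these systems by $O(M^{-1/3})$ and has unit norm. So it equals $S^*/\|S^*\|_1+O(M^{-1/3})$.

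In both cases $\hat\nu=\nu$, $\bar S=S^*+O(M^{-1/3})$ and $\hat{\mathcal E}=\mathcal E$.

*The refit.* The operator $\Omega=\Omega_{S^*,C^*}$ acts by
$$\Omega K=2\sum_{a\ne b}c_ac_b(\lambda_a-\lambda_b)^2P_aKP_b .$$
As $\Omega_{\bar S,\hat C}=\Omega+O(M^{-1/3})$, the thresholded operator has the rank of $\Omega$ and converges to it. Thus $\hat W\to\Omega^\dagger$.

Define $BD=[C^*,D]$ and $\hat BD=[\hat C,D]$ on $\mathcal T$. The formula for $\Omega$ gives $B^\top\Omega^\dagger B=J$, so $\hat B^\top\hat W\hat B\to J$ and $\hat s\to s$. Since $[\hat C,S_M+D]=[E_M,S_M]/\sqrt M+\hat BD$, the normal equations give
$$Y_M=-(\hat B^\top\hat W\hat B)^{-1}\hat B^\top\hat W[E_M,S_M]\in\mathcal T .$$
In particular $\|Y_M\|_1=O(\|E_M\|_F)$, and the safeguard in Step 2 is inactive. This proves (a).

*Conclusion.* The matrix $[E_M,S_M]$ converges in law to $\mathcal N(0,\Omega)$. So $Y_M$ converges to a centered Gaussian with covariance $J^{-1}B^\top\Omega^\dagger\Omega\Omega^\dagger BJ^{-1}=J^{-1}$. Its $(i,j)$ entry has variance $s_{ij}^2$, which proves (b). Off $\mathcal B_M$, the safeguard gives $\|Y_M\|_1+\|\hat s\|_1=O(M^{3/2})$. This contributes $O(M^{-1})$ to the second moment, which proves (c). ∎

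## Appendix B. Proof of Proposition 1

(i) We have $\|S^*\|_1\le\sqrt2k\|S^*\|_F$. Taking $D=S^*$ in the definition of $\sigma_{\min}$ gives $\sigma_{\min}\le2k\epsilon/\|S^*\|_1$ on $\mathcal A$. Both lower bounds follow, since $\phi'\ge4k/\sigma_{\min}$ for either metric. The last claim holds because $\|S^0\|_1=N\le\|S^*\|_1$.

(ii) Consider the compact set
$$\mathcal K=\{S\in\mathcal H:S\ge0,\ \|S\|_F=1,\ \sqrt{R(S)}\le\tau d_{\min}(S)\}.$$
It contains $S/\|S\|_F$ for every $S\in\mathcal F$, and it contains no multiple of $S^*$. Hence $\delta=\min_{S\in\mathcal K}\|[C^*,S]\|_F>0$. Every $S\in\mathcal F$ has $\|S\|_F\ge\|S\|_1/N\ge1$. Therefore
$$\|[\hat C,S]\|_F\ge(\delta-2\|\hat C-C^*\|_{\rm op})\|S\|_F>\epsilon .\qquad∎$$

## Appendix C. Proof of Theorem 1

*Lower bound.* Let $E^{ij}=e_ie_j^\top+e_je_i^\top$, with $i$ in group $g$ and $j$ in group $h$. Direct substitution gives

$$
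R_{\rm G}(E^{ij})=\begin{cases}\dfrac4{GN_g^2(N_g-1)^2},&g=h,\\[2mm]\dfrac2{G(G-1)N_g^2N_h^2},&g\ne h,\end{cases}
\qquad R_{\rm N}(E^{ij})=\frac{N_g^{-2}+N_h^{-2}}{(G-1)N}.
$$

For either metric, the maximum is $4/\alpha^2$, attained by a pair within a smallest group. The triangle inequality gives $\sqrt{R(D)}\le\|D\|_1/\alpha$ on $\mathcal H$. Thus $\|A-S^*\|_1\ge\alpha(\sqrt{R(S^*)}-\tau)$ for all $A\in\mathcal F$.

For sharpness, take $S^*=S^0+tE^{ij}$ with such a pair, so that $\sqrt{R(S^*)}=2t/\alpha$. If $t>\alpha\tau/2$, lowering $t$ to $\alpha\tau/2$ yields a fair graph at distance $2t-\alpha\tau$, which equals the lower bound.

*Upper bound.* It suffices to find $A\in\mathcal H$ with $A\ge S^*$, $R(A)=0$ and $\|A-S^*\|_1\le\beta\sqrt{R(S^*)}$. Indeed, if $R(S^*)>\tau^2$, then $S^*+(1-\tau/\sqrt{R(S^*)})(A-S^*)$ lies in $\mathcal F$.

For $R_{\rm G}$, add a constant on each block to raise its average to the largest block average. Any two block averages differ by a signed sum of at most four distinct terms $\mu_{gg}-\mu_{gh}$. By Cauchy–Schwarz, they differ by at most $2G\sqrt{R_{\rm G}(S^*)}$. So the added weight is at most $2GN^2\sqrt{R_{\rm G}(S^*)}$.

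For $R_{\rm N}$, let $\theta_i=\max_gr_{ig}-\min_gr_{ig}$, and let $\bar\theta$ be the largest group mean of $\theta_i$. The $(g,i)$ term of $R_{\rm N}$ is the square of $\frac G{G-1}(r_{ig}-\bar r_i)$, where $\bar r_i=G^{-1}\sum_gr_{ig}$. Since $\theta_i^2\le2\sum_g(r_{ig}-\bar r_i)^2$, we obtain
$$\bar\theta\le\sqrt{2GNR_{\rm N}(S^*)/N_{\min}} .$$

Let $m_{gh}=z_g^\top S^*z_h/(N_gN_h)$. This is the mean of $r_{ih}$ over group $g$, and it is symmetric in $g$ and $h$. Choose levels $t_i$ in three stages.

1. Set $t_i=\max_hr_{ih}$.
2. In each group $g$, raise one level so that the maximum of $t_i-r_{ig}$ over the group is attained twice. The increase is at most the largest $\theta_i$ in the group. The mean level in group $g$ is now at most $m_{gh}+2\bar\theta$ for every $h$.
3. Add a constant within each group so that all mean levels equal the largest one, $\bar t$.

Since $m_{gh}=m_{hg}\le m_{hl}+\bar\theta$, we have $\bar t\le m_{hl}+3\bar\theta$ for all $h,l$.

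We now add total weight $y_{ih}=N_h(t_i-r_{ih})\ge0$ from node $i$ to group $h$. The sum of $y_{ih}$ over group $g$ is $T_{gh}=N_gN_h(\bar t-m_{gh})$, which is symmetric. For $i$ in group $g$ and $j$ in group $h\ne g$, add $y_{ih}y_{jg}/T_{gh}$ to the pair $(i,j)$, or nothing if $T_{gh}=0$.

Within group $g$, arrange arcs of lengths $y_{ig}$ around a circle of length $T_{gg}$. Add to $(i,j)$ the measure of the points of arc $i$ whose antipodes lie in arc $j$. By stage 2, no arc exceeds half the circle. So these weights are symmetric, create no loops, and have the required row sums.

The resulting graph has $[Az_h]_i/N_h=t_i$ for all $i$ and $h$, so $R_{\rm N}(A)=0$. The added weight is $\sum_{g,h}T_{gh}\le3N^2\bar\theta$. ∎

## Appendix D. Proof of Theorem 2

(i) On $\mathcal A$, the target is feasible for (4). So $\|\tilde S\|_1\le\|S^*\|_1$, and $D=\tilde S-S^*$ satisfies $\|[\hat C,D]\|_F\le2\epsilon$. Hence $\|D\|_F\le2\sqrt2\epsilon/\gamma(\hat C)$. The inequality $\|S^*+D\|_1\le\|S^*\|_1$ also implies that at least half of $\|D\|_1$ lies on $\mathcal E$, which has at most $2k^2$ entries. Therefore

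$$\|D\|_1\le2\sqrt2k\|D\|_F\le\frac{8k\epsilon}{\gamma(\hat C)},\qquad\|D\|_\infty\le\frac{\|D\|_F}{\sqrt2}\le\frac{2\epsilon}{\gamma(\hat C)}.\tag{9}$$

Finally, $\|\hat S_1-S^*\|_1\le\Delta(\tilde S)+\|D\|_1\le\Delta(S^*)+2\|D\|_1$. The lower bound holds because $\hat S_1\in\mathcal F$.

(ii) Use a common eigenbasis of $S^*$ and $C^*$, listing eigenvalues with multiplicity. The diagonal of $[\hat C,S^*]$ vanishes in this basis. Its $(a,b)$ entry is $(\lambda_b-\lambda_a)\sqrt{c_ac_b}\,\langle v_a,v_b\rangle/M$, where the $v_a$ are independent standard normal vectors in $\mathbb R^M$. For $a\ne b$,
$$\mathbb E\langle v_a,v_b\rangle^p=\mathbb E\|v_a\|_2^p\ \mathbb E\xi^p\le(M+p)^{p/2}p^{p/2}\le(2Mp)^{p/2}.$$
Also $\sum_{a,b}c_ac_b(\lambda_a-\lambda_b)^2\le2\operatorname{tr}(C^*)\operatorname{tr}(S^*C^*S^*)\le2N^2\omega^2$. Minkowski's inequality in $L^{p/2}$ now bounds the $L^p$ norm of $\|[\hat C,S^*]\|_F$ by $2N\omega\sqrt{p/M}$. Markov's inequality gives the claim.

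(iii) The bound on $\gamma(\hat C)$ follows from the definitions and $\|[E,D]\|_F\le2\|E\|_{\rm op}\|D\|_F$. The differences $S-S^*$ in the definition of $\gamma$, together with $0$, form a polytope. They therefore generate a closed cone, and the infimum is attained. It vanishes at $C^*$ exactly when some $S\ne S^*$ with $\|S\|_1\le\|S^*\|_1$ is feasible for (6). ∎

## Appendix E. Proof of Theorem 3

Write $\Psi(U)=\sum s_{ij}\psi(U_{ij})$, let $U^\circ$ maximize $\Psi$ over $\mathcal U$, and put $L(D)=\sum\ell_{U^\circ_{ij}}(D_{ij})$.

Let $S\in S^*+\mathcal T$ lie within $O(M^{-1/2})$ of $S^*$, and let $A\in\mathcal F$. By (8) and the definition of $\mathcal U$, we have $\Delta(S)\le\langle U^\circ,S-A\rangle+o(M^{-1/2})$. Hence, uniformly in such $S$ and $A$,

$$\sqrt M\big(\|A-S\|_1-\Delta(S)\big)\ge L\big(\sqrt M(A-S)\big)-o(1).\tag{10}$$

### E.1 The Error of FairProj

It suffices to prove (i) along an arbitrary sequence $(S_M,C_M)\in\mathcal L_M(r)$. Let $\hat U$ be given by Lemma 2 for $X=\check S$ and $\eta=\hat s/\sqrt M$.

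*Convergence of the dual variable.* By Lemma 3, $\sqrt M(\check S-S^*)$ is tight and lies in $\mathcal T$ with probability tending to one. So the right side of Lemma 2(c) tends to zero in probability. With Lemma 2(a), this gives
$$\inf_{A\in\mathcal F}\langle\hat U,S^*-A\rangle\ge\Delta(S^*)-o_P(1).$$
The left side is upper semicontinuous in $\hat U$ on a compact cube. Hence the distance from $\hat U$ to $\mathcal U$ tends to zero in probability.

All elements of $\mathcal U$ agree on $\mathcal T$, so $\langle\hat U-U^\circ,\sqrt M(\check S-S^*)\rangle=o_P(1)$. Multiplying Lemma 2(c) by $\sqrt M$ now gives $\Psi(\hat U)\ge\Psi(U^\circ)-o_P(1)$. By compactness again, $\hat U$ approaches the set of maximizers of $\Psi$ on $\mathcal U$. Since $\psi$ is strictly concave and $\mathcal U$ is convex, these maximizers agree wherever $s_{ij}>0$. Thus $\hat U_{ij}\to U^\circ_{ij}$ in probability for all such pairs.

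*Upper estimate.* Multiply the bound in Lemma 2(b), with $S=S_M$, by $\sqrt M$. Its $(i,j)$ term is at most $2|[Y_M]_{ij}|+\psi(0)\hat s_{ij}$, so it is uniformly integrable by Lemma 3(c). If $s_{ij}=0$, the term tends to zero in probability. If $s_{ij}>0$, then with probability tending to one,

$$\sqrt M\,[\hat S_2-S_M]_{ij}=\hat s_{ij}\,q(\hat U_{ij})+[Y_M]_{ij}.\tag{11}$$

The term then equals $\hat s_{ij}\chi(\hat U_{ij},[Y_M]_{ij}/\hat s_{ij})$. It converges in law to $s_{ij}\chi(U^\circ_{ij},\xi)$, whose mean is $s_{ij}\psi(U^\circ_{ij})$. Summing over pairs gives
$$\limsup_M\sqrt M\big(\mathbb E\|\hat S_2-S_M\|_1-\Delta(S_M)\big)\le\kappa .$$

*Lower estimate.* Apply (10) and keep only the pairs with $s_{ij}>0$ and $|U^\circ_{ij}|<1$. The discarded terms are nonnegative, and these pairs contribute nothing to $\kappa$. For the remaining pairs, (11) converges in law to $s_{ij}(q(U^\circ_{ij})+\xi)$. Fatou's lemma gives the matching lower limit $\kappa$.

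### E.2 The Lower Bound for All Fair Estimators

*A least favorable filter.* By Hermite interpolation, choose a polynomial $H_0$ with $H_0(\lambda_a)=\sqrt{c_a}$ and $H_0'(\lambda_a)=0$ for all $a$. Put $f=H_0^2$, so that $f(S^*)=C^*$.

The derivative of a matrix polynomial at $S^*$ multiplies $P_aDP_b$ by the divided difference at $(\lambda_a,\lambda_b)$, as one checks on monomials. Since $f'(\lambda_a)=0$, the derivative of $f$ is
$$\dot C(D)=\sum_{a\ne b}\frac{c_a-c_b}{\lambda_a-\lambda_b}P_aDP_b,\qquad\text{and so}\qquad\tfrac12\operatorname{tr}\big((C^{*-1}\dot C(D))^2\big)=J(D).$$

Fix $\rho>0$. For $D\in\mathcal T$ with $\|D\|_F\le\rho$, let $S_D=S^*+D/\sqrt M$ and $C_D=f(S_D)$. For a suitable $r$ and all large $M$, these pairs lie in $\mathcal L_M(r)$. The log-likelihood ratio of $C_D$ against $C^*$ is
$$-M\,{\rm KL}\big(\mathcal N(0,C^*)\,\|\,\mathcal N(0,C_D)\big)-\tfrac M2\operatorname{tr}\big((C_D^{-1}-C^{*-1})(\hat C-C^*)\big).$$

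Define $V_M\in\mathcal T$ by
$$\langle D,V_M\rangle=\tfrac{\sqrt M}2\operatorname{tr}\big(C^{*-1}\dot C(D)C^{*-1}(\hat C-C^*)\big).$$
By Taylor expansion, the log-likelihood ratio differs from $\langle D,V_M\rangle-J(D)/2$ by at most $\delta_M=O(M^{-1/2}+\|\hat C-C^*\|_F)$, uniformly in $\|D\|_F\le\rho$. Under $C^*$, we have $\delta_M\to0$ in probability. The central limit theorem shows that $V_M$ converges in law to $V\sim\mathcal N(0,J)$.

*Reduction to a Gaussian problem.* Fix $t>0$ and the prior $\pi=\mathcal N(0,t^2J^{-1})$ on $\mathcal T$. Define
$$Q(v)=\min_{Z\in\mathcal H}\int_{\|D\|_F\le\rho}L(Z-D)\,e^{\langle D,v\rangle-J(D)/2}\,\pi(dD).$$
Clipping the entries of $Z$ to $[-\rho,\rho]$ does not increase the integrand. So $Q$ is continuous, and the minimum is attained at a measurable $Z(v)$ with $\|Z(v)\|_\infty\le\rho$.

By (10), the supremum in part (ii) is at least
$$\int_{\|D\|_F\le\rho}\mathbb E_{C_D}L\big(\sqrt M(\hat S-S^*)-D\big)\,\pi(dD)-o(1).$$
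Changing measure to $C^*$ bounds this below by $\mathbb E_{C^*}[e^{-\delta_M}Q(V_M)]-o(1)$. By Fatou's lemma, its lower limit is at least $\mathbb EQ(V)$.

*The Gaussian problem.* Draw $D\sim\pi$, and given $D$, draw $V'\sim\mathcal N(JD,J)$. The exponential in $Q$ is the density of this conditional law with respect to $\mathcal N(0,J)$. Hence
$$\mathbb EQ(V)=\mathbb E\big[L(Z(V')-D)\,\mathbb 1\{\|D\|_F\le\rho\}\big].$$

Given $V'$, the entry $D_{ij}$ is normal with standard deviation $s_{ij}t/\sqrt{1+t^2}$. Lemma 1(a) therefore gives $\mathbb EL(Z(V')-D)\ge\kappa t/\sqrt{1+t^2}$. The indicator removes at most
$$2\,\mathbb E\big[(N^2\rho+\|D\|_1)\,\mathbb 1\{\|D\|_F>\rho\}\big],$$
which tends to zero as $\rho\to\infty$. The supremum in (ii) is nondecreasing in $r$. Letting $\rho\to\infty$ and then $t\to\infty$ completes the proof. ∎

## Appendix F. Proof of Proposition 2

The bound $\kappa\le\kappa_0$ follows from $\psi\le\psi(0)$. If $R(S^*)<\tau^2$, then (A2) shows that a neighborhood of $S^*$ in $S^*+\mathcal T$ lies in $\mathcal F$. So $\Delta$ vanishes there, the target is regular, and $0\in\mathcal U$. Hence $\kappa=\kappa_0$.

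Now assume (A2b) and $\kappa=\kappa_0$. The graph has at least two edges, so $s_{ij}>0$ on all of $\mathcal E$. Thus some $U\in\mathcal U$ vanishes on $\mathcal E$. Let $A$ be a nearest fair graph to $S^*$. The inequality $\langle U,S^*-A\rangle\ge\|S^*-A\|_1$ forces $A=S^*$ on $\mathcal E$. Then $d_{\min}(A)>1$, so $(1-t)A\in\mathcal F$ for small $t>0$. Since $\langle U,S^*\rangle=0$,
$$\Delta(S^*)\le\langle U,S^*-(1-t)A\rangle=(1-t)\langle U,S^*-A\rangle\le(1-t)\Delta(S^*).$$
Therefore $\Delta(S^*)=0$, which means $R(S^*)\le\tau^2$. ∎

## Appendix G. Proofs of Corollaries 1 and 2

*Corollary 1.* Let $U$ equal $\operatorname{sign}(\mu_b-\mu_{b_0})$ on each block $b\ne b_0$ and $u_0$ on $b_0$. Its entries sum to zero. Every $A\in\mathcal F$ has equal block averages, so $\langle U,A\rangle=0$. Hence $\Delta(X)\ge\langle U,X\rangle$ for all $X$.

For $X\in\mathcal H_{\mathcal E}$ near $S^*$, we have $\langle U,X\rangle=\sum_bw_b|\mu_b(X)-\mu_{b_0}(X)|$. This cost is attained by scaling down the blocks with averages above $\mu_{b_0}(X)$ and adding constants to those below. The degree hypothesis keeps the result in $\mathcal S$. So $\Delta=\langle U,\cdot\rangle$ near $S^*$ in $\mathcal H_{\mathcal E}$. The target is therefore regular, and every element of $\mathcal U$ equals $U$ on $\mathcal E$. Formula (7) gives $\kappa$.

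With probability tending to one, $\check S$ lies in this neighborhood. Then $A=\Pi(\check S,0)$ satisfies $\|\check S-A\|_1=\langle U,\check S-A\rangle$, which forces $A=\check S$ on $b_0$. Consequently,
$$\|A-S^*\|_1-\Delta(S^*)=\sum_{i\ne j}\ell_{U_{ij}}(A_{ij}-S^*_{ij})\ge\sum_{(i,j)\in b_0}\ell_{u_0}(\check S_{ij}-S^*_{ij}).$$
The last claim follows from Lemma 3(b), Fatou's lemma, and $\mathbb E\,\ell_{u_0}(\xi)=\psi(0)$. ∎

*Corollary 2.* Here $R_{\rm N}=(Nn^2)^{-1}\sum_i(d_i^{\rm in}-d_i^{\rm out})^2$. By Cauchy–Schwarz, $\langle U^\pm,A\rangle\le Nn\tau$ on $\mathcal F$. Hence $\Delta(X)\ge\langle U^\pm,X\rangle-Nn\tau$ for all $X$.

Let $X$ be homophilous. Scale its block within group $g$ by $\zeta_g=\min(W_1,W_2)/W_g$. For $i$ in group $g$, put $y_i=\zeta_gd_i^{\rm in}-d_i^{\rm out}-n\tau>0$. These numbers have the same sum $T$ in both groups. Add $y_iy_j/T$ to each pair $(i,j)$ across groups.

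In the resulting graph $A$, every node has $d_i^{\rm in}-d_i^{\rm out}=n\tau$ and degree above one. So $A\in\mathcal F$. Weights only decreased within groups and only increased across them, so $\|X-A\|_1=\langle U^\pm,X-A\rangle$. Thus
$$\Delta(X)=\langle U^\pm,X\rangle-Nn\tau .\tag{12}$$

Homophily is an open condition, so (12) holds for all nonnegative $X\in\mathcal H$ with $\|X-S^*\|_\infty\le2t_0$, for some $t_0>0$. As in Corollary 1, the target is regular and every element of $\mathcal U$ equals $U^\pm$ on $\mathcal E$. Hence $\kappa=0$.

Finally, let $X=(\tilde S-tU^\pm)_+$. By (9), we have $\|X-S^*\|_\infty\le2t$, with $X\le S^*$ within groups and $X\ge S^*$ across them. So $\|X-S^*\|_1=\langle U^\pm,S^*-X\rangle$, and (12) gives
$$\|\Pi(X,0)-S^*\|_1\le\Delta(X)+\|X-S^*\|_1=\Delta(S^*).$$
The reverse inequality holds for every fair graph. ∎
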